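# ON THE COMPUTATIONAL POWER OF GENERATIVE ENERGY-BASED MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative energy-based model (GEBM) is the law of a short Langevin chain started from Gaussian noise. We determine what these models can represent and learn with polynomial resources, for data quantized on a grid of the unit cube. First, every distribution with an efficient sampler is close in total variation to the short-run law of a smooth, time-independent energy of polynomial size, with no latent variables. The Gibbs law of that energy can be prescribed independently. Second, every efficient algorithm for learning a sampler is matched by short-run MCMC training of a purpose-built network, with batches of size one. Third, under the SXDH assumption of pairing-based cryptography, we construct one-parameter exponential families that short-run MCMC training learns to a prescribed inverse polynomial accuracy. For the same families, no polynomial-time method can always find an energy function, of any form, with total variation error bounded away from 1/2.

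2010 *Mathematics Subject Classification.* 62G07, 65C05, 68Q32.

*Key words and phrases.* Energy-based models, short-run MCMC, Langevin dynamics, density estimation, computational hardness.

## 1. Introduction

An energy-based model (EBM) specifies a density up to its normalizing constant. Fitting it by maximum likelihood requires samples from the model, and these are costly. Nijkamp et al. (2019) replaced them by the output of a short Langevin chain started from noise. The trained chain generates good images, although the trained energy is typically a poor model of the data (Nijkamp et al. (2020)).

Atchadé, Jiang and Sun (2023) proposed to treat the law of this chain as a statistical model in its own right, which they named a generative EBM (GEBM). Under a positivity condition and a frozen neural tangent kernel, they interpreted its training as minimum distance estimation. They bounded the statistical error and left the model error open.

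Two questions decide whether GEBMs deserve this status. How much is lost by restricting a sampler to Langevin steps on one fixed energy? And is the sampler only a cheap substitute for a well-fitted EBM, or can it be learned when the EBM cannot?

**1.1. Main contributions.** We answer both questions at the level of polynomial complexity.

Theorem 1 bounds the model error with no curse of dimension. A quantized distribution that is generated by any small circuit is also generated, approximately, by Langevin dynamics on a small smooth network. The Gibbs law of this network can be made close to any quantized EBM with an efficiently computable energy. Theorem 2 gives the analogous statement for training, on a network designed for the purpose.

Theorem 3 separates the two models under a standard cryptographic assumption. The data come from an exponential family that is known up to one scalar. Short-run training learns the distribution in polynomial time. Yet no polynomial-time procedure learns an accurate energy, even if it may leave the family and use the trained sampler. So the failure of short-run training to deliver a valid energy cannot be repaired in general.

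Earlier expressivity results use the gradient of a network as a one-step map, with a size exponential in the dimension for Wasserstein approximation (Lu and Lu (2020)), or a time-dependent drift (Tzen and Raginsky (2019)), or autonomous flows under structural assumptions (De Nitti and Fernández-Real (2024); Lee et al. (2026)). Agoritsas et al. (2023) analyze the moments matched by non-convergent training. None of these gives polynomial bounds for all efficiently samplable targets.

The distinction between learning a generator and learning an evaluator is due to Kearns et al. (1994). Known hardness results for fitting exponential families restrict the estimator to sufficient statistics (Bresler et al. (2014); Montanari (2015)), or concern the evaluation of the likelihood (Pabbaraju et al. (2023)). Koehler et al. (2023) show that score matching estimates the weights of separated modes poorly. Theorem 3 applies to all efficient estimators that see the full sample. Risteski and Vuong (2026) prove hardness in the opposite direction, for learning to sample from Ising models.

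We borrow several ideas. Computation by a driven Brownian particle is discussed by Bennett (1982). Fearnley et al. (2023) embed discrete computations in smooth potentials. Koehler et al. (2021) store information in low-order digits. Abbe and Sandon (2023) emulate supervised learning algorithms by gradient descent. Hiding the dimension of a subspace is a standard device in pairing-based cryptography (Okamoto and Takashima (2009); Escala et al. (2013)).

Section 2 fixes the setting. Section 3 contains the universality results, and Section 4 the separation. We discuss limitations in Section 5 and give the proofs in Section 6.

## 2. Density estimation using short-run MCMC

Given an energy $\mathcal E:\mathbb R^p\to\mathbb R$, we write $p_{\mathcal E}\propto e^{-\mathcal E}$ for its Gibbs law. Its short-run law $\pi_{\mathcal E,L}$ is the distribution of $X_L$, where

$$X_0\sim \mathbf N(0,I_p),\qquad X_j=X_{j-1}-\tfrac1L\nabla\mathcal E(X_{j-1})+\sqrt{2/L}\,Z_j, \tag{1}$$

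and the $Z_j$ are independent standard Gaussian vectors. The *diffusion with energy* $\mathcal E$ is the solution of $\mathrm dX_t=-\nabla\mathcal E(X_t)\mathrm dt+\sqrt2\,\mathrm dW_t$. We let $\nu_{\mathcal E,t}$ be its law at time $t$ when $X_0\sim\mathbf N(0,I_p)$.

For a family $\{\mathcal E_\theta,\ \theta\in\Theta\}$ we abbreviate the Gibbs and short-run laws to $p_\theta$ and $\pi_\theta$, and we set $G_\theta=\nabla_\theta\mathcal E_\theta$. Let $P_n$ be the empirical measure of $n$ i.i.d. observations. The following is Algorithm 2 of Atchadé et al. (2023), with the indicator of $\Theta$ as regularizer.

**Algorithm 1.** Fix $\theta^{(0)}$, a step-size $\gamma$ and a batch size $B$. For $k\ge1$:

1. Draw $X_1^+,\dots,X_B^+$ from $P_n$ and $X_1^-,\dots,X_B^-$ from $\pi_{\theta^{(k-1)}}$, independently.
2. Let $\theta^{(k)}$ be the projection on $\Theta$ of
$$\theta^{(k-1)}-\frac\gamma B\sum_{i=1}^B\left[G_{\theta^{(k-1)}}(X_i^+)-G_{\theta^{(k-1)}}(X_i^-)\right].$$

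We call $\mathcal E$ *$\Lambda$-regular* if $\nabla\mathcal E$ is $\Lambda$-Lipschitz, $\|\nabla\mathcal E(0)\|\le\Lambda$, and $\langle x,\nabla\mathcal E(x)\rangle\ge\|x\|^2-\Lambda$ for all $x$. A *network* is a circuit of rational affine maps, products and ReLU gates. Its size is the sum of its description length and its formal degree, so that it can be evaluated in time polynomial in its size.

We model data as images usually are. Let $N_0$ be a power of two and $\mathsf Y=\{0,\dots,N_0-1\}^p$. For a law $P$ on $\mathsf Y$, let $\bar P$ be the law of $(Y+U)/N_0$, where $Y\sim P$ and $U$ is independent and uniform on $[0,1]^p$. A density on the cube with a Lipschitz logarithm is close in total variation to such a law, with $N_0$ polynomial. A *sampler* is a Boolean circuit that maps uniform random bits to $\mathsf Y$.

The letter $C$ denotes absolute constants. The size bound $s$ and the accuracy $\epsilon\in(0,1)$ will satisfy

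$$p\ge p_0,\qquad s\ge\max(p,N_0),\qquad s/\epsilon\le2^{p/4}, \tag{2}$$

where $p_0$ is an absolute constant.

## 3. Generative EBMs are universal

**3.1. Representation.**

**Theorem 1.** *Assume (2). Let $P$ be the output law of a sampler of size at most $s$. Let $u:\mathsf Y\to[0,s]$ be computed by a Boolean circuit of size at most $s$, and let $Q\propto e^{-u}$. With $\Lambda=(s/\epsilon)^C$, there is a $\Lambda$-regular energy $\mathcal E$ on $\mathbb R^p$, computed by a network of size at most $\Lambda$, such that*

$$\|p_{\mathcal E}-\bar Q\|_{\rm tv}\le\epsilon,\qquad \sup_{1/2\le t\le s}\|\nu_{\mathcal E,t}-\bar P\|_{\rm tv}\le\epsilon,\qquad \sup_{L\ge\Lambda^4}\|\pi_{\mathcal E,L}-\bar P\|_{\rm tv}\le\epsilon .$$

*Proof.* See Section 6.2. □

The hypothesis on $P$ is necessary, since a circuit can simulate (1) for a regular network to any inverse polynomial accuracy. Up to polynomial factors and small errors, quantized GEBMs are therefore exactly the efficiently samplable distributions. If the sampler is taken to be a universal circuit whose program is stored in the weights, one architecture serves for all $P$ of size $s$.

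With $Q=P$, the theorem says that an EBM that can be sampled efficiently by any method has a nearly equivalent energy for which plain Langevin dynamics from noise works. No mixing assumption is involved. With $Q\ne P$, it says that a good short-run sampler places no constraint on the density defined by its energy. Both statements hold for the diffusion, so they do not exploit discretization error.

**3.2. Training.** A *learner* is a Boolean circuit $\mathcal A(y_1,\dots,y_m,\omega_0,\omega)$ with values in $\mathsf Y$. Given observations $y_1,\dots,y_m$ and internal random bits $\omega_0$, its estimate $\hat P$ is the law of the output when $\omega$ is uniform. Every polynomial-time algorithm that returns a sampler has this form.

**Theorem 2.** *Assume (2), and let $\mathcal A$ be a learner of size at most $s$. With $\Lambda=(s/\epsilon)^C$, there are a continuously differentiable network $(\theta,x)\mapsto\mathcal E_\theta(x)$ of size at most $\Lambda$, with every $\mathcal E_\theta$ $\Lambda$-regular, and a random initial value $\theta^{(0)}\in\Theta=\mathbb R^d$, with the following property. For every law $P$ on $\mathsf Y$, run Algorithm 1 on $n\ge2m^2/\epsilon$ observations from $\bar P$, with $B=1$, $\gamma=1$ and $L\ge\Lambda^4$. Then for all $k\ge m$,*

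$$\mathbb E\|\pi_{\theta^{(k)}}-\bar P\|_{\rm tv}\le\mathbb E\|\hat P-P\|_{\rm tv}+\epsilon,$$

*where $\hat P$ is computed from $m$ independent draws from $P$.*

*Proof.* See Section 6.3. □

The network and the initialization depend on $\mathcal A$, but not on $P$.

## 4. Exponential families whose energy cannot be learned

It is easy to make an energy hard to learn by placing a secret key among its unknown parameters. Here nothing is unknown except one real number.

We use the symmetric external Diffie–Hellman (SXDH) assumption (see Groth and Sahai (2008)), in matrix form. For a group $\mathbb G_i$ of prime order $q$ with generator $g_i$, and a matrix $\mathsf R$ over $\mathbb F_q$, let $[\mathsf R]_i$ be the array with entries $g_i^{\mathsf R_{jk}}$.

**H 1.** *Given $\lambda$, one can generate in time polynomial in $\lambda$ groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of prime order $q\ge2^\lambda$, with generators and a nondegenerate bilinear pairing $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. Elements have unique encodings. Membership, group operations and the pairing are computable in polynomial time. For $i=1,2$, circuits of polynomial size have vanishing advantage in deciding from $[\mathsf R]_i$ whether $\mathsf R\in\mathbb F_q^{2\times2}$ is uniform among matrices of rank one or of rank two.*

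We allow the estimated energy to take any form that can be implemented. An *energy program* is a Boolean circuit that reads finitely many binary digits of a point $x$ in a box of its choice, and returns a rational number $f(x)$. We set $f=+\infty$ outside the box and $p_f\propto e^{-f}$.

**Theorem 3.** *Assume H1, and fix an integer $\kappa\ge1$. For every large $\lambda$ there are a dimension $p$, polynomially related to $\lambda$, and a collection $\mathcal F_\lambda$ of exponential families on $\mathbb R^{p+1}$,*

$$\mathcal E_\theta=\mathcal E_0+\theta G,\qquad\theta\in\Theta=[-r,r].$$

*The energies are $\mathrm{poly}(p)$-regular, and $\mathcal E_0,G$ are networks of size $\mathrm{poly}(p)$. With $\epsilon=p^{-\kappa}$, the following holds.*

*(i) Take any family in $\mathcal F_\lambda$ and any $\theta_\star,\theta^{(0)}\in\Theta$. Run Algorithm 1 on data from $p_{\theta_\star}$, with $n,B\ge C\epsilon^{-2}\log(1/\epsilon)$, a known constant step-size, and a large enough $L=\mathrm{poly}(p)$. After $k=\epsilon^{-2}$ iterations, with probability at least $1-\epsilon$,*

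$$\|\pi_{\theta^{(k)}}-p_{\theta_\star}\|_{\rm tv}\le C\epsilon .$$

*(ii) Fix $\eta>0$. Take any randomized polynomial-time estimator that receives $\mathcal E_0$, $G$ and polynomially many observations from $p_{\theta_\star}$, and returns an energy program $f$. For all large $\lambda$, there are a family in $\mathcal F_\lambda$ and $\theta_\star\in\Theta$ such that, with probability more than $1/3$,*

$$\|p_f-p_{\theta_\star}\|_{\rm tv}>\tfrac12-\eta .$$

*Proof.* See Section 6.4. □

The polynomials in (ii) are arbitrary and unrelated to $\kappa$. Hence (ii) covers all polynomial-time implementations of contrastive divergence, score matching and noise-contrastive estimation. It also covers any recalibration of the energy that uses the sampler from (i).

The hard distributions have two modes of equal weight. A sampler only needs the frequency of each mode, which is visible in the data. An energy also needs the ratio of their volumes, which is hidden. Discarding one mode gives error close to $1/2$, so the constant in (ii) is sharp for these distributions.

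## 5. Further discussion

With polynomial resources, the GEBM loses nothing against other samplers, and under H1 it can be learned on well-specified problems where no EBM can.

These are statements about the model class and the training rule. The polynomials are large and the networks are engineered. We prove nothing about convolutional networks with a generic initialization. Theorem 2 uses single observations in its updates, and does not cover large batches. The construction also uses the fact that Gaussian noise gives exponentially small mass to the unit cube. It would be useful to know the true cost of Theorem 1, and whether Theorem 3 follows from one-way functions alone.

## 6. Proofs

**6.1. Three estimates for Langevin dynamics.** We apply Itô's formula to functions with a locally Lipschitz gradient. It holds with the almost everywhere Laplacian, because the noise is nondegenerate (Krylov (1980), Section 2.10).

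**Lemma 4.** *If $\mathcal E$ is $\Lambda$-regular, $\Lambda\ge p$ and $L\ge\Lambda^2$, then $\|\pi_{\mathcal E,L}-\nu_{\mathcal E,1}\|_{\rm tv}\le C\sqrt{\Lambda^3/L}$.*

*Proof.* We follow Dalalyan (2017). Regularity gives $\mathbb E\|X_j\|^2\le\mathbb E\|X_{j-1}\|^2+C\Lambda/L$. Hence $\mathbb E\|\nabla\mathcal E(X_j)\|^2\le C\Lambda^3$ for $j\le L$. By Girsanov's theorem, the relative entropy of the interpolated chain with respect to the diffusion is at most $C\Lambda^2(\Lambda^3/L^2+p/L)\le C\Lambda^3/L$. Pinsker's inequality concludes. □

**Lemma 5.** *Let $\nabla V$ be $\ell$-Lipschitz. Suppose that on a bounded open set $O$ we have $\|\nabla V\|\ge g$, and that $V$ varies there by at most $h$. Let $\beta\ge4p\ell/g^2$, and let $\tau$ be the exit time from $O$ of the diffusion with energy $\beta V$ started at $x\in O$. Then for $a,t>0$,*

$$\mathbb P\big(V(X_\tau)\ge V(x)+a\big)\le e^{-\beta a/2},\qquad\mathbb P(\tau>t)\le e^{\beta h/2-\beta^2g^2t/8}.$$

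*Proof.* On $O$, the generator applied to $F=e^{\beta V/2}$ gives

$$F\cdot\left(\beta\Delta V/2-\beta^2\|\nabla V\|^2/4\right)\le-\beta^2g^2F/8 .$$

So $e^{\beta^2g^2(t\wedge\tau)/8}F(X_{t\wedge\tau})$ is a supermartingale. Both bounds follow from Markov's inequality. □

**Lemma 6.** *Let $K\subset\mathbb R^p$ be an axis-parallel box, $V=A\,\mathrm{dist}(\cdot,K)^2$, and $\mu_K\propto e^{-V}$. Start the diffusion with energy $V$ within distance $d_0$ of $K$.*

*(a) It reaches distance $d_1$ from $K$ before time $T$ with probability at most $e^{-Ad_1^2/2}\big(e^{Ad_0^2/2}+TApe^{p/2}\big)$.*

*(b) For $t\ge1/4$, its law is within $2\big(\mathrm{diam}\,K+d_0+\sqrt{p/A}\big)$ of $\mu_K$ in total variation.*

*(c) If all sides of $K$ are at least $w$, then $\mu_K$ is within $p\sqrt{\pi/A}/w$ of the uniform law on $K$.*

*Proof.* The generator applied to $e^{V/2}$ is at most $Ae^{V/2}(p-V)\le Ape^{p/2}$, which gives (a).

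Since $V$ is convex, under the reflection coupling (Lindvall and Rogers (1986)) the distance between two copies is dominated by a Brownian motion of variance $8t$, absorbed at zero. Copies started at $x$ and $x'$ thus fail to meet by time $t$ with probability at most $\|x-x'\|/\sqrt t$. Average over $x'\sim\mu_K$, and use $\int\mathrm{dist}(\cdot,K)^2\mathrm d\mu_K\le p/A$, to get (b).

Finally, $\mu_K$ is a product measure. Each factor is flat on a side of $K$ and has Gaussian tails of unnormalized mass $\sqrt{\pi/A}$. This gives (c). □

**6.2. Proof of Theorem 1.** We carve a forest of valleys into a plateau. The starting point supplies a random seed, and the valleys lead from each seed to the cell that the sampler would output.

Let $N$ be the least power of two above $C_1s^2/\epsilon$, with $C_1$ a large constant. Refine the grid to $\mathsf Y=\{0,\dots,N-1\}^p$ by appending random digits to the output of the sampler $Y$, and keep $u$ constant on the old cells. This changes neither $\bar P$ nor $\bar Q$. Set

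$$\delta=N^{-5}/32,\qquad\beta=N^{50},\qquad A=\beta/\delta^2 .$$

*Step 1: seeds.* Write $x=(\xi,a,b)\in\mathbb R\times\mathbb R^{p_1}\times\mathbb R^{p_2}$, with $p_1=\lfloor p/2\rfloor-1$. Then $p_1\ge p/3$ and $p_2\ge p_1+1$.

Divide $[-N,N]^{p_1}$ into cubes of side $N^{-4}$. Discard those inside $[0,1]^{p_1}$, and trim $N^{-5}$ from each face of the others. Call the resulting closed cubes $J_z$, and their centers $\alpha_z$. Let $w_z$ be the standard Gaussian measure of $[-N,N]\times J_z\times[-N,N]^{p_2}$. Then

$$\max_zw_z\le N^{-4p_1},\qquad\sum_zw_z\ge1-C\big(p/N+2^{-p/2}\big). \tag{3}$$

The sampler may use more random bits than $z$ contains. So let $H$ be a uniformly random affine map over $\mathbb F_2$ from the binary code of $z$ to the input of $Y$, and put $y(z)=Y(H(z))$. These variables are pairwise independent with law $P$. By the Cauchy–Schwarz inequality,

$$\mathbb E_H\sum_y\Big|\sum_zw_z\big(\mathbf 1_{\{y(z)=y\}}-P(y)\big)\Big|\le\sum_y\Big(P(y)\sum_zw_z^2\Big)^{1/2}\le N^{(p-4p_1)/2}\le\frac1N. \tag{4}$$

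Call $H$ *good* if the sum inside the expectation is at most $100/N$. This has probability at least $0.99$. Fix a good $H$.

*Step 2: a forest of boxes.* For $y\in\mathsf Y$, let $(\xi_y,a_y,b_y)$ be the center of its cell. Let $K_y$ be the cell with $N^{-2}$ trimmed from each face. Put

$$a_y^*=a_y-\frac{e_1}{2N},\qquad b_y^*=b_y+\frac{(y_1,\dots,y_{p_1+1},0,\dots,0)}{4N^2}.$$

The first coordinate of $a_y^*$ lies on the boundary between two cells. The point $b_y^*$ lies in the projection of $K_y$, and $y$ can be read from it.

The forest has one node for each $z$ at levels 0 and 1, and one node for each $y\in\mathsf Y$ at levels 2 to 5. In the first two rows below, $y=y(z)$. The parent of a node is the node in the next row, and the roots are at level 5.

| Level | Box $K_v$ | Point $x_v$ |
|---|---|---|
| 0 | $[-N,N]\times J_z\times[-N,N]^{p_2}$ | $(N,\alpha_z,b_y^*)$ |
| 1 | $[N,N+1]\times\{\alpha_z\}\times\{b_y^*\}$ | $(N+1,\alpha_z,b_y^*)$ |
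| 2 | $\{N+1\}\times[-N,N]^{p_1}\times\{b_y^*\}$ | $(N+1,a_y^*,b_y^*)$ |
| 3 | $[\xi_y,N+1]\times\{a_y^*\}\times\{b_y^*\}$ | $(\xi_y,a_y^*,b_y^*)$ |
| 4 | $\{\xi_y\}\times[a_y^*,a_y]\times\{b_y^*\}$ | $(\xi_y,a_y,b_y^*)$ |
| 5 | $K_y$ | none |

Each $x_v$ lies in $K_v$ and in the box of the parent of $v$. We claim that two boxes are disjoint unless they are parent and child.

- At levels 0 and 1, different seeds are separated by $a$. These levels are also separated by $a$ from levels 3 to 5, where $a\in[0,1]^{p_1}$.
- At levels 1 to 4, different values of $y$ are separated by $b$.
- Level 2 is separated by $\xi$ from levels 0, 4 and 5.
- Level 3 misses every root box, by the choice of $a_y^*$.
- The box of $y$ at level 4 lies in the closed cell of $y$, so it misses the other root boxes. Root boxes are mutually disjoint.

This covers all pairs. All corners lie in $N^{-5}\mathbb Z^p$, so disjoint boxes are at distance at least $32\delta$.

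*Step 3: the energy.* For a node $v$ at level $j\le4$, and for a root $y$, define the concave functions

$$f_v(x)=4+4j-\frac{\|x-x_v\|^2}{N^4}-\frac{\mathrm{dist}(x,K_v)^2}{\delta^2},\qquad f_y(x)=24-\frac{u(y)}\beta-\frac{\mathrm{dist}(x,K_y)^2}{\delta^2}.$$

Each is positive only within distance $5\delta$ of its box. So at most two are positive at any point, and two positive ones are parent and child. All this takes place in $\mathsf B=[-N-2,N+2]^p$, whose diameter is at most $N^2$.

Let $F_0$ be the maximum of $0$ and of the functions at even levels, and define $F_1$ likewise for odd levels. We use the smoothed maximum

$$\alpha\sqcup\alpha'=\max(\alpha,\alpha')+\left(\tfrac14-|\alpha-\alpha'|\right)_+^2 .$$

Its partial derivatives are Lipschitz, nonnegative, and sum to one. Set

$$D=1\sqcup(F_0\sqcup F_1),\qquad\Psi=\mathrm{dist}(\cdot,\mathsf B)^2,\qquad\mathcal E=\beta(24-D)+\Psi .$$

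Near a point where $F_0=0$, either $D$ is constant or it does not depend on $F_0$. The same holds for $F_1$. Hence $\nabla D$ is $C\delta^{-2}$-Lipschitz. Also $1\le D\le24$, and $D=1$ outside $\mathsf B$. It follows that $\mathcal E$ is $N^C$-regular.

To compute $\mathcal E$ by a network, treat each level separately. The only node of that level that can be positive at $x$ is determined by $a$ at levels 0 and 1, by $b$ at levels 2 to 4, and by $x$ at level 5. Each relevant coordinate selects one of polynomially many intervals, which are separated by gaps of length at least $32\delta$.

We compare the coordinate with the midpoint of each gap, using a ReLU ramp of width $\delta$. A Boolean circuit, simulated by ReLU gates with values in $[0,1]$, then returns the height, the corners and the point of the node. It returns height zero if there is no such node. This yields a value $\tilde f(x)\le24$, which is correct unless some coordinate lies on a ramp.

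Let $\zeta\ge0$ be a sum of hat functions that is at least one on the ramps, and vanishes when all relevant coordinates are within $5\delta$ of their intervals. Then $(\tilde f-24\zeta)_+$ is exactly the maximum of $0$ and of the functions at that level. The resulting network has size $N^C$. The sampler, $u$ and $H$ enter only through its Boolean part.

*Step 4: the Gibbs law.* On the set $W_y=\{f_y>22\}$ we have $D=f_y$, and so

$$\mathcal E=u(y)+A\,\mathrm{dist}(\cdot,K_y)^2\quad\text{on }W_y. \tag{5}$$

Outside $W_y$ we have $A\,\mathrm{dist}(\cdot,K_y)^2\ge7\beta/4$. Outside all the $W_y$ we have $\mathcal E\ge\beta+\Psi$. Therefore

$$\int\Big|e^{-\mathcal E(x)}-\sum_ye^{-u(y)-A\,\mathrm{dist}(x,K_y)^2}\Big|\mathrm dx\le e^{-\beta}(2N+6)^p+e^{-7\beta/8}(2N)^p\le e^{-\beta/2}. \tag{6}$$

The sum has integral at least $e^{-s}/2$. Since the $K_y$ are congruent, its normalization is $\sum_yQ(y)\mu_{K_y}$. By Lemma 6(c), $\mu_{K_y}$ is within $Cp/N$ of the uniform law on the cell of $y$. Thus $\|p_{\mathcal E}-\bar Q\|_{\rm tv}\le Cp/N$.

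*Step 5: the valleys have no critical points.* We claim that

$$\|\nabla D\|\ge g\stackrel{\rm def}=\delta^2/N^6\quad\text{on }\{2\le D\le23\}. \tag{7}$$

At such a point $x$ we have $D=F_0\sqcup F_1$. Call a node *active* if its function at $x$ is within $1/4$ of the largest one. Then $\nabla D(x)$ is a convex combination of the gradients of the active functions. Let $v$ be the active node of lowest level.

If $v$ is a root, then $D=f_v\le23$. So $\mathrm{dist}(x,K_v)^2\ge3\delta^2/4$, and $\|\nabla D\|\ge1/\delta$.

Otherwise let $w$ be the parent of $v$, and put $h=f_v(x_v)=\max f_v$. Since $x_v\in K_w$, we have $f_w(x_v)\ge h+3$, and $f_w\ge h+2$ on the ball of radius $\delta$ about $x_v$. As $v$ is active, $x$ lies outside this ball. By concavity,

$$\langle\nabla f_v(x),x_v-x\rangle\ge h-f_v(x)\ge\delta^2/N^4 .$$

If $w$ is also active, then $f_w(x)\le h+1/4$, and concavity gives $\langle\nabla f_w(x),x_v-x\rangle\ge1$. In both cases $\langle\nabla D(x),x_v-x\rangle\ge\delta^2/N^4$. Since $\|x_v-x\|\le N^2$, this proves (7).

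*Step 6: the short-run law.* Let $\Omega_y$ be the union of the sets $\{f_v>0\}$ over the tree with root $y$. These open sets are disjoint, and $D=1$ on their boundaries.

Suppose that $X_0$ lies in the level 0 box of $z$, and let $y=y(z)$. Then $3\le D(X_0)<23$. Apply Lemma 5 with $V=24-D$ and $O=\Omega_y\cap\{2<D<23\}$. Its hypothesis holds by (7), because $4p\ell/g^2\le CN^{43}$. Except with probability $2e^{-\beta/2}$, the diffusion reaches $\Omega_y\cap\{D=23\}$ at a time $\tau\le1/4$. It is then within distance $\delta$ of $K_y$.

Now use the strong Markov property, (5), and Lemma 6 with $d_0=\delta$ and $d_1=5\delta/4$. Except with probability $e^{-\beta/4}$, the diffusion stays in $W_y$ until time $s$. For every $t\in[1/2,s]$, its law at time $t$ is within $Cp/N$ of the uniform law on the cell of $y$. Averaging over $z$, with (3) and the goodness of $H$,

$$\|\nu_{\mathcal E,t}-\bar P\|_{\rm tv}\le C\big(p/N+2^{-p/2}\big). \tag{8}$$

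By (4), this bound also holds in expectation over a uniformly random $H$. The theorem follows from (2), the choice of $N$, and Lemma 4. □

**6.3. Proof of Theorem 2.** We use the parameter as a memory. Its coordinates hold $\omega_0$, the coefficients of $H$, and $m$ slots. Each slot consists of a flag and the $p\log_2N_0$ digits of an observation. Initially $\omega_0$ and $H$ are uniform bits, and all slots are zero.

Take $N$ and $\Psi$ from Section 6.2. Let $\psi$ be a product of piecewise quadratic $C^1$ cutoffs. We choose it to vanish outside the unit cube and near the boundaries of the original cells, and to equal one on a fraction $1-Cp/N$ of each cell. For a vertex $\vartheta\in\{0,1\}^d$, define $F^\vartheta:\mathbb R^p\to\mathbb R$ and $g^\vartheta:\mathbb R^p\to\mathbb R^d$ as follows.

- If some flag is zero, then $F^\vartheta=0$, and $g^\vartheta(x)=-\psi(x)e(\vartheta,y)$ for $x$ in the cell of $y$. The vector $e(\vartheta,y)$ carries a flag one and the digits of $y$ in the first slot whose flag is zero, and vanishes elsewhere. Outside the cube, $g^\vartheta=0$.
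- If all flags are one, then $g^\vartheta=0$. The function $F^\vartheta$ is the term $\beta(24-D)$ of Section 6.2, for $u=0$, the stored $H$, and the sampler $\omega\mapsto\mathcal A(y_1,\dots,y_m,\omega_0,\omega)$ built on the stored observations.

Let $\chi$ be a product cutoff that equals one on $[-1/8,1/8]^d$ and vanishes outside $[-1/4,1/4]^d$. With $\vartheta$ the vertex nearest to $\theta$, set

$$\mathcal E_\theta(x)=\Psi(x)+\chi(\theta-\vartheta)\left[F^\vartheta(x)+\langle\theta-\vartheta,g^\vartheta(x)\rangle\right].$$

Ramps compute $\vartheta$ exactly wherever $\chi\ne0$, and they compute $y$ exactly wherever $\psi\ne0$. So this is a $C^1$ network of size $N^C$, and each $\mathcal E_\theta$ is $N^C$-regular. At a vertex we have $\mathcal E_\vartheta=\Psi+F^\vartheta$ and $G_\vartheta=g^\vartheta$.

While a slot is empty the energy is $\Psi$. The corresponding diffusion is a Brownian motion until it leaves $\mathsf B$, and $\mathbf N(0,3I_p)$ gives mass at most $4^{-p}$ to the cube. By Lemma 4, the event $\{\psi(X^+)=1,\ \psi(X^-)=0\}$ fails with probability at most $C(p/N+4^{-p}+\Lambda^{-1/2})$. On this event, the update writes the observation into the first empty slot.

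The first $m$ draws from $P_n$ have distinct indices except with probability $m^2/n\le\epsilon/2$, and in that case they are i.i.d. Since $m\le s$, the slots are filled with $m$ independent draws from $P$, outside an event of probability $3\epsilon/4$. From then on $G_\theta=0$, so the parameter does not move. As $H$ is independent of these draws, (8) and Lemma 4 give the result. □

**6.4. Proof of Theorem 3.**

*Step 1: a set of hidden size.* We define two distributions of pairs $\mathsf A\in\mathbb F_q^{2\times3}$ and $\mathsf B'\in\mathbb F_q^{3\times2}$. Below, $\mathsf h,\mathsf k\in\mathbb F_q^3$ and $\mathsf w\in\mathbb F_q^2$ are uniform nonzero vectors, and $\mathsf R$ is a uniform invertible $2\times2$ matrix.

- In case 1, $\mathsf B'=\mathsf k\mathsf w^T$ and $\mathsf A=\mathsf R\mathsf V$, where the rows of $\mathsf V$ are a basis of $\mathsf k^\perp$.
- In case 2, $\mathsf A=\mathsf w\mathsf h^T$ and $\mathsf B'=\mathsf U\mathsf R$, where the columns of $\mathsf U$ are a basis of $\mathsf h^\perp$.

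In case $j$, we have $\ker\mathsf A=\operatorname{im}\mathsf B'$, and this space has dimension $j$. The *key* is $([\mathsf A]_2,[\mathsf B']_1)$. It can be computed from $[\mathsf R]_2$ in case 1, and from $[\mathsf R]_1$ in case 2.

Replace $\mathsf R$ by a uniform matrix of rank one. Both cases then give the same distribution $(\mathsf w'\mathsf h^T,\mathsf k\mathsf w^T)$, where $(\mathsf h,\mathsf k)$ is uniform among orthogonal nonzero pairs and $\mathsf w,\mathsf w'$ are independent. By H1, the keys of the two cases are therefore indistinguishable.

Let $p$ be the length of the encoding of $\mathbb G_1^3$, and let $N_0=2$. Let $S_+\subset\{0,1\}^p$ consist of the encodings of $[\mathsf v]_1$ for $\mathsf v\in\ker\mathsf A$. Given the key, membership in $S_+$ is tested with the pairing and $[\mathsf A]_2$. A uniform element is sampled, up to error $2^{-p}$, by combining the columns of $[\mathsf B']_1$ at random. Let $S_-$ be a fixed subcube of dimension $\lfloor\frac32\log_2q\rfloor$. Then

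$$\log\frac{|S_+|}{|S_-|}=\left(j-\tfrac32\right)\log q+O(1)\quad\text{in case }j. \tag{9}$$

Apply Section 6.2 to the uniform sampler on $S_\pm$, with $u_\pm=3p\,\mathbf 1_{S_\pm^c}$, accuracy $\epsilon$, and a common $s=\mathrm{poly}(p)$. This gives energies $F_\pm+\Psi$, where $0\le F_\pm\le23\beta$ and $\|\nabla F_\pm\|\le C\beta/\delta$.

*Step 2: the family.* We add one coordinate $c$, which will choose the mode. Let $r=\lceil\sqrt{2\log(1/\epsilon)}\rceil$ and $I=[r+3,r+3+\epsilon]$. Define three piecewise quadratic $C^1$ functions.

- The function $\phi$ is odd. Its derivative is $1$ on $[0,r+1]$, is $0$ on $[r+2,\infty)$, and is linear in between.
- The function $\omega$ is even. It has $\omega'(c)=-c$ on $[0,r+1]$, it equals $\mathrm{dist}(c,I)^2$ on $[r+2,\infty)$, and $\omega'$ is linear in between.
- The function $\chi$ increases from $0$ on $(-\infty,r+1]$ to $1$ on $[r+2,\infty)$.

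For a large $M=\mathrm{poly}(p)$, chosen in Step 3, set

$$\mathcal E_\theta(x,c)=\chi(c)F_+(x)+\chi(-c)F_-(x)+\Psi(x)+M\omega(c)+\theta G(x,c),\qquad G(x,c)=M\phi(c).$$

The collection $\mathcal F_\lambda$ consists of these families, over all keys and all good choices of the two maps $H$. Size and regularity are as claimed. With $\Gamma=M(r+3/2)$, we have $|G|\le\Gamma$, and $G=\pm\Gamma$ when $\pm c\ge r+2$.

Let $\tilde Q_\pm$ be the law obtained by drawing a refined cell $y$ uniformly over $S_\pm$, then $x\sim\mu_{K_y}$, and independently $c$ with density proportional to $e^{-M\,\mathrm{dist}(c,\pm I)^2}$. Let $Q_\pm$ be the uniform law on the product of $\pm I$ with the union of the cells of $S_\pm$. By Lemma 6(c), $\|\tilde Q_\pm-Q_\pm\|_{\rm tv}\le C\epsilon$.

On $\{\pm c\ge r+2\}$ the energy is $F_\pm+\Psi+M\,\mathrm{dist}(c,\pm I)^2\pm\theta\Gamma$. On $\{|c|<r+2\}$ we have $\omega\ge1$, so the energy is at least $\Psi+M-|\theta|\Gamma$. The cells outside $S_\pm$ have relative weight at most $2^pe^{-3p}$. Together with (6), this shows that for all $\theta\in\Theta$,

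$$\big\|p_\theta-\alpha_\theta\tilde Q_+-(1-\alpha_\theta)\tilde Q_-\big\|_{\rm tv}\le Ce^{-p},\qquad\frac{\alpha_\theta}{1-\alpha_\theta}=e^{-2\theta\Gamma}\frac{|S_+|}{|S_-|}. \tag{10}$$

*Step 3: the short-run law.* With $\Phi$ the standard Gaussian distribution function, we show that for all $\theta\in\Theta$,

$$\big\|\pi_\theta-\Phi(-\theta)Q_+-\Phi(\theta)Q_-\big\|_{\rm tv}\le C\epsilon. \tag{11}$$

Consider an auxiliary process with the same initial law. Its coordinate $c$ is the diffusion with energy $M(\omega+\theta\phi)$. Its coordinate $x$ has no drift up to a time $t_1\le1/2$. After $t_1$, it follows the diffusion with energy $F_\pm+\Psi$, according to the sign of $c_{t_1}$.

On $[0,t_1]$ the auxiliary and true drifts differ by at most $N^C+2\|x\|$, whatever the value of $M$. Choose $t_1=1/\mathrm{poly}(p)$ so small that, by Girsanov's theorem, the two path laws on $[0,t_1]$ are within $\epsilon$. We also require $\mathbf N(0,(1+2t_1)I_p)$ to be within $\epsilon$ of $\mathbf N(0,I_p)$. After $t_1$, the two drifts agree as long as $|c|>r+2$.

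Suppose that $c_0\in[\theta+\epsilon,r+1]$, and put $V=\omega+\theta\phi$. Then $-V'(c)=c-\theta$ on $[-r-1,r+1]$, and $-V'\ge1$ on $[r+1,r+2]$. So $-V'\ge\epsilon/2$ on $O=(\theta+\epsilon/2,\,r+3-\epsilon)$. Also $V(\theta+\epsilon/2)\ge V(c_0)+3\epsilon^2/8$.

Take $M=\mathrm{poly}(p)$ large enough. By Lemma 5, except with probability $\epsilon$, the auxiliary $c$ reaches $r+3-\epsilon$ before time $t_1$. Apply Lemma 6 with $d_0=\epsilon$ and $d_1=1$. Up to an error $C\epsilon$, this coordinate then stays above $r+2$, and is uniform on $I$ at time one. The case $c_0\in[-r-1,\theta-\epsilon]$ is symmetric, and the remaining values of $c_0$ have probability at most $C\epsilon$.

Given the path of $c$, the law of $x$ at time one is controlled by (8) with $t=1-t_1$. Since $\mathbb P(c_0>\theta)=\Phi(-\theta)$, Lemma 4 now gives (11).

*Step 4: proof of (i).* Take $\gamma=1/(2\Gamma)$, and put $h(\theta)=\Phi(-\theta)-\alpha_{\theta_\star}$. The function $G/\Gamma$ is bounded by one, and equals $\pm1$ under $Q_\pm$. Apply Hoeffding's inequality to the data and to each batch, and use (10) and (11). With probability at least $1-\epsilon$, the first $\epsilon^{-2}$ iterations satisfy

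$$\theta^{(k)}=\mathrm{Proj}_\Theta\big(\theta^{(k-1)}+h(\theta^{(k-1)})+e_k\big),\qquad|e_k|\le\epsilon',$$

where $\epsilon'=C\epsilon\ge\Phi(-r)$.

The set $J=\{\theta\in\Theta:|h(\theta)|\le2\epsilon'\}$ is a nonempty interval. The function $h$ is decreasing, and $\theta+h(\theta)$ is increasing. Hence an iterate at or below $\max J$ is followed by one at or below $\max J$, and the same holds above $\min J$. An iterate outside $J$ either enters $J$ or moves toward it by at least $\epsilon'$. After $2r/\epsilon'+1\le\epsilon^{-2}$ steps the iterate is therefore in $J$. Then (10) and (11) give (i).

*Step 5: proof of (ii).* Suppose that for infinitely many $\lambda$ an estimator has error at most $1/2-\eta$ with probability at least $2/3$, for every family and every $\theta_\star$. We use it to distinguish the two cases of Step 1.

Given a key, draw the two maps $H$ at random and build $\mathcal E_0$ and $G$. The family belongs to $\mathcal F_\lambda$ with probability at least $0.98$. Let

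$$\theta_\star=\frac1{2\Gamma}\log\frac{|S_+|}{|S_-|}\in\Theta .$$

We do not know this value. However, by (10), $p_{\theta_\star}$ is within $Ce^{-p}$ of $(\tilde Q_++\tilde Q_-)/2$, and this mixture can be sampled from the key to exponential accuracy. So we can supply any polynomial number of observations, and obtain a program $f$.

Let $Q=(Q_++Q_-)/2$. If the estimator succeeds and $\lambda$ is large, then $\|p_f-Q\|_{\rm tv}\le(1-\eta)/2$. Write $\varrho=p_f/Q$ on the support of $Q$. The overlap $\int\min(p_f,Q)$ is at least $(1+\eta)/2$, and each mode contributes at most $1/2$ to it. It follows that

$$\int\min(\varrho,1)\,\mathrm dQ_\pm\ge\eta,\qquad Q_\pm(\varrho\ge\eta/2)\ge\eta/2,\qquad\int\varrho\,\mathrm dQ_\pm\le2 .$$

Draw $m=\lceil10/\eta\rceil$ points from each of $Q_+$ and $Q_-$. With probability at least $0.97$, the largest value of $\varrho$ in each group lies in $[\eta/2,400m]$. Let $f_\pm$ be the smallest value of $f$ in each group. The density of $Q$ on each mode is the same constant divided by $|S_\pm|$, and the normalizing constant of $p_f$ cancels in the difference. Hence

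$$\Big|f_+-f_--\log\frac{|S_+|}{|S_-|}\Big|\le\log\frac{800m}\eta .$$

By (9), the sign of $f_+-f_-$ identifies the case when $\lambda$ is large. In each case the test is correct with probability at least $0.98\cdot\frac23\cdot0.97-o(1)>0.6$. This contradicts Step 1, and completes the proof. □
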